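# Sums of squares with a fixed number of terms are universal for semidefinite programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how far sparsity can simplify a sums-of-squares (SOS) problem when the variables and coefficients are fixed and only the exponents grow. For an integer polynomial $F(x,y)$, put $F_N=F(x_1,\dots,x_n,x_1^N,\dots,x_n^N)$. We prove that a set $S$ of integers $N\ge2$ equals $\{N: F_N\text{ is SOS}\}$ for some $F$ if and only if membership in $S$ can be converted, in time polynomial in $N$, into exact feasibility of a semidefinite program (SDP). Every $F_N$ can be made nonnegative. It follows, without complexity assumptions, that for each large $n$ there is an $F$ for which every deterministic method of finding an exactly equivalent SDP needs time $N^{\Omega(n)}$. The dense Gram formulation takes time $N^{O(n)}$. We also determine the complexity of exact SOS recognition for sparse inputs, and show that it is undecidable whether $F_N$ is SOS for all $N$.**

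## I. Introduction

A polynomial of degree $2d$ in $n$ variables is a sum of squares exactly when it has a positive semidefinite (psd) Gram matrix of order $\binom{n+d}{n}$ [2]. When the polynomial has few terms, this SDP is far larger than the input, and one hopes for a smaller SDP with the same answer. Newton polytopes [18], sign symmetries [12] and polynomial splittings [4] often provide one. Permenter and Parrilo [13] strengthened the last two techniques with their minimal-coordinate-projection, and later extended it using Jordan algebras [14]. The term-sparsity hierarchy of [21] rests on a related closure operation.

These methods raise a basic question: can an equivalent SDP always be found at a cost governed by the number of terms, rather than by the size of the Gram matrix? The most favorable case is that of a fixed number of terms in a fixed number of variables, and there are reasons for optimism there. Fewnomial theory bounds the topology of real zero sets independently of the degree [11]. For simplicial forms arising from the arithmetic-geometric mean inequality, the SOS property has a combinatorial description [19], [9]. Nonnegativity itself depends on the exponents in a very simple way (Remark 1).

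We show that the answer is negative, and we describe exactly what can happen instead. A single polynomial, with exponents affine in one parameter $N$, can reproduce the feasibility of *any* family of SDPs constructible in time polynomial in $N$.

Earlier complexity results are of a different kind. Hardness results for sparse polynomials, such as Plaisted's [15], store the instance in a growing list of terms. Results such as [6], [8] concern approximate solution of SOS problems in time polynomial in their dense size. Our theorem is closer in spirit to the characterization of first-order spectra by Jones and Selman [10], and to the translation-invariant problems of Gottesman and Irani [7], whose only input is the size of the system.

The paper is organized as follows. The rest of this section states the results. Section II replaces a psd constraint by a bivariate SOS constraint. Section III encodes a whole family of SDPs by a fixed number of sparse polynomial identities, and Section IV compresses these identities into one polynomial. Section V proves the main theorems and their consequences.

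### A. Notation

Let $\mathbb S^m$ denote the real symmetric matrices of order $m$, with trace inner product $A\cdot B$. An *SDP* is an exact feasibility problem

$$A_i\cdot X=b_i\ \text{ for all } i,\qquad X\succeq0, \tag{1}$$

with explicitly listed rational data. Its *size* is its bit length. Algorithms are deterministic Turing machines, and squares are squares of real polynomials.

Let $\|p\|$ denote the sum of the absolute values of the coefficients of $p$. An SOS polynomial $\sigma$ has *weight at most $B$* if $\sigma=\sum q_i^2$ with $\sum\|q_i\|^2\le B$. This implies $\|\sigma\|\le B$. We write $p\ge_{\rm c}q$ if every coefficient of $p-q$ is nonnegative. Throughout, $N\ge2$ is an integer.

### B. Spectra and equivalent SDPs

*Definition 1:* For $F\in\mathbb Z[x_1,\dots,x_n,y_1,\dots,y_n]$, let

$$F_N(x):=F(x_1,\dots,x_n,x_1^N,\dots,x_n^N).$$

The *spectrum* of $F$ is the set of $N$ for which $F_N$ is SOS. A *generator* for a set $S\subseteq\{2,3,\dots\}$ is an algorithm that, given $N$, outputs an SDP that is feasible if and only if $N\in S$.

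The polynomial $F_N$ has degree $O(N)$ and no more terms than $F$. The Gram formulation is a generator for its spectrum that runs in time $N^{O(n)}$. Any lossless simplification method, applied to $F_N$, is also a generator.

### C. Main results

*Theorem 1:* For $S\subseteq\{2,3,\dots\}$, the following statements are equivalent.

1) $S$ is the spectrum of some $F$.
2) $S$ is the spectrum of some $F$ for which every $F_N$ is nonnegative.
3) $S$ has a generator that runs in time polynomial in $N$.

For example, there is an $F$ such that $F_N$ is always nonnegative and is SOS exactly when $N$ is prime. The second result shows that the cost of the dense formulation is optimal, up to a constant factor in the exponent.

*Theorem 2:* There is a constant $\gamma>0$ with the following property. For every sufficiently large $n$, there is an $F\in\mathbb Z[x_1,\dots,x_n,y_1,\dots,y_n]$ such that every $F_N$ is nonnegative and no generator for the spectrum of $F$ runs in time $O(N^{\gamma n})$.

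Theorem 2 bounds the time needed to *find* an equivalent SDP. A small one always exists, since the answer is a single bit. Both theorems concern exact equivalence, and we claim nothing about approximate versions or about a small number of variables.

*Remark 1:* Nonnegativity behaves quite differently. We have $x^N=|x|^N$ for even $N$ and $x^N=x|x|^{N-1}$ for odd $N$. Both expressions are definable, with $N$ real, in the real exponential field, which is o-minimal [22]. Hence, for fixed $F$ and large $N$, nonnegativity of $F_N$ depends only on the parity of $N$.

### D. Results used from the literature

The proofs use three facts.

**(F1)** If $f=\sum q_i^2$, then the Newton polytope of each $q_i$ lies in half the Newton polytope of $f$ [18]. Multiplying by a monomial square extends this to Laurent polynomials.

**(F2)** A feasible SDP of size $L$ has a solution whose entries are at most $2^{2^{p}}$ in absolute value, where $p=p(L)$ is a fixed polynomial [16].

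**(F3)** Given an SDP, one can construct in polynomial time a second SDP that is feasible if and only if the first is infeasible [17].

## II. Semidefinite constraints and bivariate sums of squares

We first show that two variables suffice to express a psd constraint of any order. The device of forcing squares to vanish on a grid goes back to Hilbert and Robinson; see [20].

*Lemma 1:* Let $\ell_1,\dots,\ell_m$ be the Lagrange basis for the nodes $1,\dots,m$, and put $f_i=\ell_i(x)\ell_i(y)$. For $Y\in\mathbb S^m$, the polynomial $\sigma_Y=\sum_{i,j}Y_{ij}f_if_j$ is SOS if and only if $Y\succeq0$.

*Proof:* Sufficiency is clear. For necessity, first note that $\sigma_Y$ determines $Y$. Indeed, $\sigma_Y(i,i)=Y_{ii}$, and for $i\ne j$,

$$\partial_x\partial_y\sigma_Y(i,j)=2\,\ell_j'(i)\,\ell_i'(j)\,Y_{ij}.$$

The two derivatives on the right are nonzero because the roots of each $\ell_i$ are simple.

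Now let $\sigma_Y=\sum q_k^2$. Each $q_k$ has degree less than $m$ in each variable, and it vanishes at $(i,j)$ for $i\neq j$. Interpolation on the grid gives $q_k=\sum_iq_k(i,i)f_i$. Thus $\sigma_Y=\sigma_{Y'}$ for some $Y'\succeq0$, and so $Y=Y'$. ∎

This yields a normal form. Let $T\ge2$ and $M=T^3$, and let $E\in\{0,1\}^{M\times M}$, with indices starting at zero. A *solution of $E$* is a pair $(\sigma,\xi)$ such that:

- $\sigma\in\mathbb R[x,y]$ is SOS and has degree less than $T$ in each variable;
- $\xi\in\mathbb R^M$, and $\xi_{i+Tj}$ is the coefficient of $x^iy^j$ in $\sigma$ for $0\le i,j<T$;
- $E\xi=(1,0,\dots,0)^{\mathsf T}$.

*Lemma 2:* There is a constant $d_0$ such that, given an SDP of size $L\ge2$ and an integer $T\ge L^{d_0}$, one can compute in time $T^{O(1)}$ a matrix $E$ that has a solution if and only if the SDP is feasible. When it is feasible, some solution has all $|\xi_j|\le2^T$ and $\sigma$ of weight at most $2^T$.

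*Proof:* Take $p$ from (F2), and replace (1) by the repeated-squaring system

$$A_i\cdot X=\tau_pb_i,\qquad X\succeq0,\qquad \tau_0=\tfrac12,\qquad \begin{pmatrix}1&\tau_j\\ \tau_j&\tau_{j+1}\end{pmatrix}\succeq0\quad(0\le j<p).$$

Every solution has $\tau_p>0$, so $X/\tau_p$ solves (1). Conversely, if (1) is feasible, take $\tau_j=2^{-2^j}$ and multiply the solution given by (F2) by $\tau_p$. All entries then lie in $[-1,1]$.

Write this system as linear equations on one block-diagonal matrix $Y\succeq0$. By Lemma 1, we may replace $Y\succeq0$ by the linear equations $\sigma=\sigma_Y$ and the condition that $\sigma$ is SOS. The polynomials $f_i$ have polynomial bit length, so the bounded solution gives a $\sigma$ of weight $2^{L^{O(1)}}$.

Finally, clear denominators and evaluate each linear equation by repeated doubling and addition, using auxiliary variables. This needs one equation setting a variable to $1$. Every other equation sets a sum of at most three distinct variables to $0$, since such equations can negate, copy and add. There are $L^{O(1)}$ variables and equations, and the auxiliary values are at most $2^{L^{O(1)}}$. For large enough $d_0$, padding with zero rows and columns gives $E$. ∎

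## III. Uniform programs

The matrix $E$ may be dense and irregular. This section shows that a fixed number of sparse identities can both compute $E$ and impose the equations it defines.

### A. Definition

A *uniform polynomial* is a finite sum of terms $a\,x_1^{\alpha_1(N)}\cdots x_k^{\alpha_k(N)}$. Here $a\in\mathbb Z$, and each $\alpha_i$ is a polynomial in $N$ with nonnegative integer coefficients.

*Definition 2:* A *uniform program* in the variables $x_1,\dots,x_k$ consists of:

- unknown real polynomials $p_1,\dots,p_r$, with degree bounds $\deg_{x_i}p_\rho<N^{d_{\rho i}}$ for fixed integers $d_{\rho i}\ge0$;
- finitely many identities $\sum_\rho h_{e\rho}\,p_\rho=g_e$, where $h_{e\rho}$ and $g_e$ are uniform polynomials;
- the requirement that certain unknowns be SOS.

Its *size* is the total number of variables, unknowns and identities. For an integer $D\ge1$, it has *height at most $D$* if the following hold:

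- all $d_{\rho i}$, and the degrees in $N$ of all exponents, are at most $D$;
- whenever the program is feasible, it has a solution in which all norms and SOS weights are at most $2^{N^D}$.

Taking $d_{\rho i}=0$ makes $p_\rho$ independent of $x_i$.

### B. Basic operations

Let $P=N^c$ for an integer $c\ge1$. In this section, implied constants do not depend on $N$ or $c$, and a *power of $P$* has a constant nonnegative integer exponent. Call a polynomial *moderate* if it has degree $P^{O(1)}$ and norm $2^{P^{O(1)}}$. For an SOS unknown, we require the same bound on its weight.

A constraint on the unknowns is *expressible* if we can add $O(1)$ variables, unknowns and identities so that two things hold. Every solution of the enlarged program satisfies the constraint. Conversely, moderate polynomials that satisfy the constraint extend to a moderate solution. Unless stated otherwise, the degree bound of a new unknown is a sufficiently large power of $P$ in each variable on which it depends.

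*Lemma 3:* Let $K$ be a power of $P$, and put $1_K(x)=\sum_{j<K}x^j$. The following constraints are expressible.

1) $q=p(\varphi_1,\dots,\varphi_k)$, where each $\varphi_i$ is a fixed integer times a monomial whose exponents are zero or powers of $P$.
2) $q=1_K(x)\,p$.
3) $q=2^Kp$.
4) $q\equiv y^{\pm1}p$ modulo $y^K-1$.
5) $p\ge_{\rm c}0$.

*Proof:* 1) Suppose first that $p$ depends on variables $x'$, while $q$ and the $\varphi_i$ depend on disjoint variables $x$. Add the identity

$$p(x')-q(x)=\sum_i\bigl(x_i'-\varphi_i(x)\bigr)\,r_i(x,x').$$

Setting $x'=\varphi(x)$ gives the constraint. Conversely, moderate $r_i$ are obtained by substituting one variable at a time, using $z^a-\varphi^a=(z-\varphi)\sum_{j<a}z^j\varphi^{a-1-j}$. In general, first use this construction to copy $p$ into fresh variables.

2) Add $(1-x)q=(1-x^K)p$.

3) Substitute $z=2$ in $z^Kp$, where $z$ is a fresh variable.

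4) Add $q-yp=(y^K-1)r$, or $yq-p=(y^K-1)r$.

5) By a Kronecker substitution of type 1), we may assume that $p=\sum_{i<K}p_iy^i$ is univariate, for a suitable power $K$ of $P$. Introduce an SOS unknown $\sigma(x)$ and unknowns $R(x)$ and $G(x,y)$, with $\deg_yG<K$. Impose

$$G(x,y)-y\,G(2x,y)=\sigma(x)+y^KR(x),\qquad G(1,y)=p(y).$$

The first identity forces $G=\sum_{i<K}\sigma(2^ix)\,y^i$. The second then gives $p_i=\sigma(2^i)\ge0$.

Conversely, if all $p_i\ge0$, take $\sigma=\sum_ip_i\lambda_i^2$, where the $\lambda_i$ form the Lagrange basis for the nodes $2^0,\dots,2^{K-1}$. Since $\|\lambda_i\|\le2^{K^2}$, the resulting $\sigma$, $G$ and $R$ are moderate. ∎

By introducing unknowns for intermediate values, we can compose any fixed number of these operations. In particular, coefficientwise inequalities between linear expressions are expressible.

### C. Simulating a generator

The next proof uses the computation tableau of [3] and the familiar encoding of deterministic logic by linear inequalities [5].

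*Proposition 1:* Suppose an algorithm, given integers $2\le N\le P$, outputs an SDP $\mathcal G(N,P)$ in time $P^{O(1)}$. Then there are constants $s$ and $d$ with the following property. For every $c\ge1$, some uniform program of size at most $s$ and height at most $cd$ is feasible at $N$ if and only if $\mathcal G(N,N^c)$ is feasible.

*Proof:* Let $T$ be a power of $P$ large enough for Lemma 2, and let $E$ be the matrix associated with $\mathcal G(N,P)$.

Fix a one-tape machine that computes $E$ in time $P^{O(1)}$. Its input consists of $N$ ones followed by $P$ twos, starting in cell $1$. Its head starts and ends in cell $0$. On halting, cell $1+i+Mj$ holds $E_{ij}$, no other cell holds a one, and the configuration no longer changes. Choose a power $K$ of $P$ that exceeds $T$, the running time and the number of cells used. We may regard the tape as a cycle of length $K$.

Include the state of the machine in the symbol of the scanned cell. Then the next symbol of each cell is a fixed function $\Gamma(a,a',a'')$ of the current symbols of its left neighbor, itself and its right neighbor. We build the program in two steps.

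*1) Computing $E$:* For each symbol $a$, introduce an unknown $B_a(x,y)$ of degree less than $K$ in each variable. Its coefficient at $x^ty^i$ is meant to indicate that cell $i$ holds $a$ at time $t$. Put $J=1_K(x)1_K(y)$, and impose

$$B_a\ge_{\rm c}0,\qquad \sum_aB_a=J.$$

Fix $B_a(0,y)$ to be the indicator of $a$ in the initial configuration. This is expressible because that indicator, multiplied by $1-y$, is a uniform polynomial. For example, $(1-y)B_1(0,y)=y-y^{N+1}$.

Let $B_a^{\pm}$ be the remainder of $y^{\pm1}B_a$ modulo $y^K-1$. For every triple of symbols, impose

$$B_{\Gamma(a,a',a'')}+x^K1_K(y)\ \ge_{\rm c}\ x\,\bigl(B_a^++B_{a'}+B_{a''}^--2J\bigr). \tag{2}$$

The term $x^K1_K(y)$ makes (2) vacuous at time $K$. The indicators of the actual run satisfy all these constraints.

They are also the only solution. Suppose the coefficients at a time $t<K-1$ are correct. For each cell, (2) forces the coefficient of its correct next symbol to be at least $1$. The coefficients of all symbols at that cell are nonnegative and sum to $1$, so those at time $t+1$ are correct as well.

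Now introduce unknowns $B'(x,y)$ and $\widehat E(x,y)$. Require $\deg_xB'<K$, and require $\widehat E$ to have degree less than $M$ in each variable. Impose

$$xB_1(x,y)=B'(x,y)+x^Ky\,\widehat E(y,y^M).$$

The coefficient of $x^K$ reads the final configuration. It forces $\widehat E=\sum_{i,j} E_{ij}x^iy^j$.

*2) Imposing the equations:* Introduce an SOS unknown $\sigma(x,y)$ of degree less than $T$ in each variable. Introduce also $\xi(y)$, $\xi'(y)$ and $W(x,y)$, of degree less than $M$ in each variable. Put $J'=1_M(x)1_M(y)$, and impose

$$\xi(y)=\sigma(y,y^T)+y^{T^2}\xi'(y),\qquad W(x,1)=1,$$

$$2^K\widehat E\ \ge_{\rm c}\ \pm W,\qquad 2^K(J'-\widehat E)\ \ge_{\rm c}\ \pm\bigl(1_M(x)\,\xi(y)-W\bigr).$$

The inequalities force $W_{ij}=E_{ij}\xi_j$, and this choice satisfies them whenever all $|\xi_j|\le2^K$. The two identities then say exactly that $(\sigma,\xi)$ is a solution of $E$.

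By Lemma 2, the program is feasible if and only if $\mathcal G(N,P)$ is. When it is feasible, Lemmas 2 and 3 give a moderate solution. The number of operations used depends only on the machine, so the size is independent of $c$. Substituting $P=N^c$ gives height $O(c)$. ∎

## IV. From uniform programs to one polynomial

### A. Bounded solutions and affine exponents

We first make the norm of a solution independent of $N$, and make all exponents affine in $N$.

*Lemma 4:* Consider a uniform program of size $s$ and height at most $D$. There are positive integers $A$ and $C$, and a system of identities and SOS constraints of size $O(s^2D)$, that is feasible for the same values of $N$ and satisfies the following.

(a) Its data $h_{e\rho}$ and $g_e$ are fixed integer polynomials in the variables and their $N$th powers.

(b) Its degree bounds have the form $\deg_{x_i}p_\rho\le l_{\rho i}$, where each $l_{\rho i}$ is one of $0$, $N-1$ and $AN$.

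(c) When feasible, it has a solution with all $\|p_\rho\|\le C$.

*Proof:* Let $K=N^D$. Add a variable $z$, a constant unknown $\lambda$, and an unknown $r(z)$ of degree less than $K$. Replace each right-hand side $g_e$ by $g_e\lambda$, and add the identity

$$(2-z)\,r(z)+z^K\lambda=1.$$

Its unique solution is $\lambda=2^{-K}$ and $r=\sum_{j<K}2^{-j-1}z^j$. The original solutions are therefore scaled by $2^{-K}$. Feasibility is unchanged, and a feasible program now has a solution with all norms and weights at most $1$.

Next we write exponents in base $N$. Replace each variable $x_i$, including $z$, by variables $x_{i,0},\dots,x_{i,D}$. Let $\pi$ be the substitution $x_{i,j}\mapsto x_i^{N^j}$. Make four changes.

- In the data, replace $x_i^{\sum_ja_jN^j}$ by $\prod_jx_{i,j}^{a_j}$.
- Replace $p_\rho$ by an unknown $\hat p_\rho$ that has degree at most $N-1$ in $x_{i,j}$ for $j<d_{\rho i}$, and degree $0$ otherwise. Then $\pi$ is a norm-preserving bijection from the allowed $\hat p_\rho$ to the allowed $p_\rho$.
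- Replace the requirement that $p_\rho$ be SOS by an identity $\hat p_\rho-\hat\sigma_\rho=0$, with a new SOS unknown $\hat\sigma_\rho$.
- To the left side of every identity $e$, including these last ones, add $\sum_{i}\sum_{j<D}(x_{i,j}^N-x_{i,j+1})\,r_{eij}$, with new unknowns $r_{eij}$.

The unknowns $\hat\sigma_\rho$ and $r_{eij}$ may have degree up to $AN$ in each variable, with $A$ chosen below. Properties (a) and (b) and the size bound are immediate. Applying $\pi$ to a solution of the new system gives a solution of the scaled program.

Conversely, take a solution of the scaled program with norms and weights at most $1$. Lift each $p_\rho$ by writing its exponents in base $N$. For an SOS unknown $p_\rho=\sum q_k^2$, lift each $q_k$ in the same way and put $\hat\sigma_\rho=\sum\hat q_k^{\,2}$. Then $\|\hat\sigma_\rho\|\le1$. Before the $r_{eij}$ are chosen, the residual of each identity lies in $\ker\pi$. Its norm is bounded independently of $N$, and its total degree is at most $AN$ for a suitable constant $A$. We take $A$ large enough to bound the degree of each $\hat\sigma_\rho$ as well.

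In each monomial of a residual, replace $x_{i,j}^N$ by $x_{i,j+1}$, for $j<D$, as long as possible. Each replacement lowers the degree by $N-1\ge N/2$, so there are at most $2A$ replacements. Distinct monomials that admit no replacement have distinct images under $\pi$. The residual therefore reduces to zero.

Recording the replacements gives multipliers $r_{eij}$ of degree at most $AN$. Their norms are at most $2A$ times the norm of the residual. This proves (c). ∎

### B. The polynomial

The final step is an exact form of a quadratic penalty. Auxiliary variables are arranged so that the Newton polytope leaves only one way to use each penalty term. To secure nonnegativity, we add an instance of the four-term arithmetic-geometric mean inequality, which also underlies the Choi–Lam quartic [1].

*Proposition 2:* For every uniform program of size $s$ and height at most $D$, there is an $F$ as in Definition 1, with $n=O(s^2D)$, such that every $F_N$ is nonnegative and $F_N$ is SOS if and only if the program is feasible at $N$.

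*Proof:* Pass to the system of Lemma 4, with variables $x$ and unknowns $p_1,\dots,p_r$.

*1) One identity:* Introduce a variable $z_e$ for each identity, and variables $t_\rho$ and $w_\rho$ for each unknown. Let $\epsilon_\rho=1$ if $p_\rho$ must be SOS, and let $\epsilon_\rho=0$ otherwise. Define

$$g=\sum_eg_ez_e,\qquad H_\rho=t_\rho+\sum_eh_{e\rho}z_e-\epsilon_\rho w_\rho^2,\qquad H_{r+\rho}=t_\rho .$$

Give a new unknown $p_{r+\rho}(x)$ the same degree bounds as $p_\rho$. We claim that the system is feasible if and only if

$$g=\sum_{j=1}^{2r}H_j\,p_j(x)+\sigma \tag{3}$$

for some $p_j$ obeying the degree bounds and some SOS polynomial $\sigma(x,z,t,w)$.

Given a solution of the system, take $p_{r+\rho}=-p_\rho$ and $\sigma=\sum\epsilon_\rho w_\rho^2p_\rho$. By Lemma 4(c), we can do so with all $\|p_j\|\le C$.

Conversely, (3) shows that $\sigma$ is affine in $(z,t)$. Being nonnegative, it is independent of $(z,t)$. Comparing coefficients of $z_e$ recovers the identities. Setting $z=t=0$ gives $\sigma=\sum\epsilon_\rho w_\rho^2p_\rho$, and specializing $w$ to coordinate vectors recovers the SOS constraints.

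*2) Definition of $F$:* Let $V_j=\prod_i(1+x_i^{2l_{ji}})$. With new variables $u_1,\dots,u_{2r}$ and $v_1,v_2,v_3$, define the Laurent polynomial

$$\Phi=2g+\sum_{j=1}^{2r}\Bigl(C^2u_j^2H_j^2V_j+u_j^{-2}\Bigr)+Q,\qquad Q=v_1^2+v_2^2+v_3^2+\frac{g^4}{(v_1v_2v_3)^2}.$$

Multiply $\Phi$ by $\bigl(v_1v_2v_3\prod_ju_j\prod_ix_i\bigr)^2$. By Lemma 4(a)–(b), the result equals $F_N$ for a fixed integer polynomial $F$, and it has $O(s^2D)$ variables. By (F1), $F_N$ is SOS if and only if $\Phi$ is a sum of squares of Laurent polynomials.

The arithmetic-geometric mean inequality gives $Q\ge4|g|$. Hence $\Phi\ge0$ wherever it is defined, and $F_N$ is nonnegative by continuity.

*3) Feasibility implies SOS:* Take a solution of (3) with all $\|p_j\|\le C$. Then

$$\Phi=2\sigma+\sum_j\bigl(u_jH_jp_j+u_j^{-1}\bigr)^2+\sum_ju_j^2H_j^2\bigl(C^2V_j-p_j^2\bigr)+Q .$$

It remains to show that each $C^2V_j-p_j^2$ is SOS. Drop the index $j$ and write $p=\sum p_\alpha x^\alpha$.

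For $0\le\alpha_i\le l_i$, the univariate polynomial $1+x_i^{2l_i}-x_i^{2\alpha_i}$ is nonnegative, hence SOS. Expanding the product that defines $V$ shows that $V-x^{2\alpha}$ is SOS. Now

$$C^2V-p^2=(C^2-\|p\|^2)V+\|p\|\sum_\alpha|p_\alpha|(V-x^{2\alpha})+\Bigl(\|p\|\sum_\alpha|p_\alpha|x^{2\alpha}-p^2\Bigr).$$

The first two terms are SOS, and the last is SOS by Lagrange's identity.

*4) SOS implies feasibility:* Let $\Phi=\sum_kq_k^2$. By (F1), each $q_k$ is polynomial in $(x,z,t,w)$. Its exponents in $(u,v)$ lie in the convex hull $\Delta$ of the exponents of

$$u_j,\quad u_j^{-1},\quad v_1,\quad v_2,\quad v_3,\quad (v_1v_2v_3)^{-1}.$$

Every coordinate takes values in $[-1,1]$ on $\Delta$, and it attains each of $1$ and $-1$ at a single vertex. So the only lattice points of $\Delta$ are its vertices and the origin.

Let $a_{kj}$, $b_{kj}$ and $c_k$ be the coefficients of $u_j$, $u_j^{-1}$ and $1$ in $q_k$. They are polynomials in $(x,z,t,w)$. The only opposite vertices of $\Delta$ come from the pairs $u_j,u_j^{-1}$. Comparing coefficients of $u_j^2$, $u_j^{-2}$ and $1$ in $\Phi$ therefore gives

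$$\sum_ka_{kj}^2=C^2H_j^2V_j,\qquad\sum_kb_{kj}^2=1,\qquad 2\sum_{j,k}a_{kj}b_{kj}+\sum_kc_k^2=2g. \tag{4}$$

The second equation shows that each $b_{kj}$ is a constant. The first shows that $a_{kj}$ vanishes on the real zeros of $H_j$. Since $H_j$ is monic of degree one in some $t_\rho$, division gives $a_{kj}=H_jp_{kj}$ for a polynomial $p_{kj}$. Then $\sum_kp_{kj}^2=C^2V_j$. By (F1), $p_{kj}$ depends only on $x$ and obeys the degree bounds of $p_j$.

The last equation of (4) is now (3), with $p_j=\sum_kb_{kj}p_{kj}$ and $\sigma=\frac12\sum_kc_k^2$. ∎

## V. Main theorems and consequences

Fix a standard enumeration $\mathcal M_0,\mathcal M_1,\dots$ of Turing machines, and let $e(N)$ be the exponent of $2$ in $N$. Every index equals $e(N)$ for infinitely many $N$.

### A. Characterization of spectra

*Proof of Theorem 1:* Clearly 2) implies 1), and the Gram formulation shows that 1) implies 3). Given 3), apply Proposition 1 to the generator, with $c=1$. Proposition 2 then gives 2). ∎

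*Corollary 1:* Every subset of $\{2,3,\dots\}$ decidable in time polynomial in $N$ is a spectrum. The complement of a spectrum is a spectrum.

*Proof:* A decision algorithm can output a fixed feasible or infeasible SDP. For complements, compose a generator with (F3). ∎

### B. The cost of finding an equivalent SDP

*Proof of Theorem 2:* Define $\mathcal G(N,P)$ as follows. Run $\mathcal M_{e(N)}$ on input $N$ for $P$ steps. If it halts and outputs an SDP, return the opposite SDP given by (F3). Otherwise return a fixed SDP. This takes time $P^{O(1)}$.

Propositions 1 and 2 give an absolute constant $\kappa$ with the following property. For every $c\ge1$ there is an $F$ such that $F_N$ has at most $\kappa c$ variables, is nonnegative, and is SOS exactly when $\mathcal G(N,N^c)$ is feasible.

Suppose $\mathcal M_e$ is a generator for the spectrum of this $F$ that runs in time $O(N^{c-1})$. Choose $N$ with $e(N)=e$ so large that $\mathcal M_e$ halts within $N^c$ steps. Then $F_N$ is SOS if and only if the SDP output by $\mathcal M_e$ is infeasible. This contradicts the definition of a generator.

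For $n\ge4\kappa$, take $c=\lfloor n/\kappa\rfloor$ and add unused variables. Since $c-1\ge n/(2\kappa)$, the theorem holds with $\gamma=1/(2\kappa)$. ∎

### C. A universal polynomial

*Sparse SOS recognition* is the problem of deciding exactly whether an integer polynomial is SOS. The polynomial may have any number of variables, and is given as a list of terms with binary exponents. Let $\mathcal C$ be the class of languages whose inputs of length $L$ can be converted to equivalent SDPs in time $2^{L^{O(1)}}$. This class contains EXPTIME.

*Corollary 2:* Sparse SOS recognition is complete for $\mathcal C$ under polynomial-time reductions. There is one fixed $F$ such that it remains complete when restricted to the nonnegative polynomials $F_N$, with $N$ in binary.

*Proof:* An input of length $L$ has at most $L$ variables and degree at most $2^L$. Its Gram SDP can be written in time $2^{O(L^2)}$, so the problem lies in $\mathcal C$.

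For hardness, consider the following generator. It reads the binary digits of $N$ as a machine, an input word and padding. It runs the machine on the word for $N$ steps and returns the SDP produced, or a fixed SDP if there is none. Let $F$ be given by Theorem 1, statement 2). Any language in $\mathcal C$ reduces to the spectrum of $F$: write down its machine and the input word, and add polynomially many padding digits so that $N$ exceeds the running time. ∎

In particular, from any sparse polynomial $f$ one can compute in polynomial time an integer $N$ such that $f$ is SOS if and only if $F_N$ is.

### D. Undecidability

*Corollary 3:* No algorithm decides, given $F$, whether $F_N$ is SOS for all $N$. This remains true when every $F_N$ is nonnegative and the numbers of variables and terms are bounded by a suitable absolute constant.

*Proof:* Let $S$ be the set of $N$ such that $\mathcal M_{e(N)}$, on empty input, has not halted after $N$ steps. By Corollary 1 and Theorem 1, $S$ is the spectrum of some $F$ with all $F_N$ nonnegative. Obtain $F^{(e)}$ from $F$ by substituting $x_i^{2^e}y_i^{2^{e+1}}$ for $y_i$. Then $F^{(e)}_N=F_{2^e(2N+1)}$. These polynomials are SOS for all $N$ if and only if $\mathcal M_e$ never halts. ∎

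## VI. Conclusion

Fixing the variables, the coefficients and the number of terms does not make the SOS problem simpler in the worst case. One growing exponent parameter is enough to encode every polynomial-time family of SDPs. Lossless reductions such as the minimal-coordinate-projection must therefore owe any general efficiency guarantee to structure beyond a small number of terms. Our construction uses many variables, and its certificates involve exponentially small numbers. We leave open the least number of variables for which Corollaries 2 and 3 hold, and whether a similar theorem is true for well-conditioned polynomials.
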